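# Interpolation Changes the Objective of Gradient-Based Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized meta learner can fit every validation label of its training tasks. This is known to be harmless for suitable spectra when task parameters are independent of task inputs. In that setting, however, meta learning and ordinary joint training aim at the same initialization. We drop the independence and the linear model for the labels, allow unrelated task covariances, and reach a different conclusion. Under a lower bound on the Gram matrix and moment conditions, the interpolating meta learner approaches the minimizer of an explicit objective, which is in general not the meta objective. Matching upper and lower bounds give a necessary and sufficient condition for benign overfitting. For MAML with step size $\alpha$, inputs in the unit ball and equal tail energy across tasks, the worst-case ratio of limiting risk to optimal risk is exactly $(1+\chi)^2/(4\chi)$, where $\chi=1+\alpha^2N_{\rm va}/N_{\rm tr}$. Every nontrivial gradient-based inner loop fails to overfit benignly on some linear tasks where joint training succeeds. More validation data can make the failure arbitrarily large.

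## 1 Introduction

MAML [1] and its implicit version iMAML [2] learn an initialization that predicts well after adapting to a few samples of a new task. With enough parameters, their meta training loss can be driven to zero. Chen, Lu and Chen [3] asked when this overfitting is benign, and gave a sufficient spectral condition for meta linear regression.

Their analysis takes each task's parameter to be independent of its inputs. The best initialization is then the mean task parameter, whatever the inner loop. Joint training by empirical risk minimization (ERM) has the same target. The two targets separate when the location of a task depends on its curvature, and this dependence is the source of MAML's advantage in linear models [4]. We therefore ask:

> *What does an interpolating meta learner learn on a general task distribution, and how far is that from the best initialization?*

Interpolation turns out to change the target. The initialization uses its many weak directions to memorize individual samples, including those fed to the inner loop. It can thus fit validation labels by manipulating the adaptation step. This mechanism is unavailable on new tasks, and it distorts the shared part of the initialization by an amount that persists as tasks accumulate.

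### 1.1 Prior art

**Benign overfitting analysis.** Bartlett et al. [5] and Tsigler and Bartlett [6] split the spectrum into a head that learns and a tail that absorbs noise. We use this decomposition. Later work treats structured features [7], misspecified labels with Gaussian inputs [8], and other norms [9, 10].

The closest work to ours is by Shamir [11]. He showed that single-level interpolation weights each sample by the inverse of its tail energy, and is therefore generally inconsistent under misspecification. Our implicit objective is a matrix version of his. His theorem concerns a head of fixed dimension and a nearly orthogonal tail, which requires $d/\log d\gg n^3$ in his Gaussian example with $n$ samples. We obtain matching finite-sample rates, and $d\gg n$ suffices.

**Meta learning.** Collins et al. [4] identify when the population MAML solution beats joint training. Bai et al. [12] show that omitting the train-validation split causes inconsistency. In our results the split is kept, and interpolation causes the inconsistency. Wang et al. [13] reduce MAML on wide networks to kernel regression, which motivates our Hilbert space setting.

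**Generalization of overparameterized meta learning.** Besides [3], minimum-norm MAML has been analyzed for isotropic Gaussian inputs [14, 15], and SGD training has been analyzed in [16]. Pooled interpolation of a source and a target distribution, without adaptation, is studied in [17].

*Table 1. Closest results on minimum-norm interpolation.*

| Work | Bilevel | Inputs | Labels | Result |
|---|---|---|---|---|
| [5] | no | independent coordinates | linear | nearly matching bounds |
| [11] | no | fixed head, nearly orthogonal tail | general | limit |
| [3] | yes | independent coordinates, bounded heterogeneity | linear, parameter independent of inputs | upper bound |
| [15] | yes | isotropic Gaussian | linear | upper bound |
| This work | yes | Gram and moment bounds | general | limit, matching rates, sharp risk ratio |

### 1.2 This work

**Technical challenges.**

**T1)** The residual of the best initialization is not conditionally centered, so the usual bias-variance calculation does not apply.

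**T2)** Adaptation makes samples within a task dependent. With unrelated task covariances, the tail Gram matrix need not be close to diagonal in operator norm.

**T3)** The sample covariance of the head need not concentrate, since some directions may occur in few tasks.

**Contributions.**

- **C1)** We identify the objective that the interpolator minimizes, with matching rates and no logarithmic loss. This characterizes benign overfitting (Theorem 1, Corollary 1).
- **C2)** We determine the exact worst-case cost of the change of objective, and show that no nontrivial inner loop avoids a cost (Theorem 2).
- **C3)** We compare meta learning with ERM. With independent task parameters, they overfit benignly together (Corollary 2). Otherwise MAML can be arbitrarily worse on its own objective (Example 1). Resampling the split makes them identical (Proposition 3).

## 2 Problem Formulation and Methods

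**Problem setup.** Inputs lie in $\mathbb R^d$ or a separable Hilbert space, and we use matrix notation for both. A task is a random pair $(X,y)$ with $N=N_{\rm tr}+N_{\rm va}$ rows, split into $(X^{\rm tr},y^{\rm tr})$ and $(X^{\rm va},y^{\rm va})$. We observe $M$ i.i.d. tasks. Samples within a task may be dependent.

**Methods.** For a continuous function $\varphi$ on $[0,\infty)$, the inner loop maps an initialization $\theta$ to

$$\mathcal A(\theta)=\theta+X^{{\rm tr}\top}\Psi\,(y^{\rm tr}-X^{\rm tr}\theta),\qquad \Psi=\frac1{N_{\rm tr}}\varphi\Big(\frac{X^{\rm tr}X^{{\rm tr}\top}}{N_{\rm tr}}\Big).$$

MAML has $\varphi\equiv\alpha$, and iMAML has $\varphi(s)=1/(s+\gamma)$ with $\gamma>0$. Any fixed schedule of gradient steps, with or without momentum, gives a polynomial $\varphi$. ERM treats all $N$ samples as validation data.

Define

$$B=X^{\rm va}X^{{\rm tr}\top}\Psi,\qquad \Gamma=[-B,\ I],\qquad Z=\Gamma X,\qquad u=\Gamma y.$$

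Then $y^{\rm va}-X^{\rm va}\mathcal A(\theta)=u-Z\theta$. Let $\hat\theta$ be the minimum-norm minimizer of the meta training loss $\sum_{m=1}^M\|u_m-Z_m\theta\|^2$. The meta risk, optimal risk and excess risk are

$$\mathcal R(\theta)=\mathbb E\|u-Z\theta\|^2,\qquad \mathcal R^\star=\inf_\theta\mathcal R(\theta),\qquad \mathcal E(\theta)=\mathcal R(\theta)-\mathcal R^\star .$$

A test task thus adapts on $N_{\rm tr}$ samples, as a training task does. Along a sequence of task distributions with $M\to\infty$, overfitting is *benign* if $\mathcal E(\hat\theta)\to0$ in probability.

## 3 Main Results: The Objective of an Interpolating Meta Learner

### 3.1 General task setting

Let $W=\mathbb E[Z^\top Z]$ have finite trace and eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Write $\|\theta\|_W^2=\theta^\top W\theta$.

**Assumption 1 (Overparameterization).** For some $\tau>0$, with probability at least $1-\delta$, the Gram matrix of the $2MN$ inputs of $2M$ independent tasks is $\succeq\tau I$.

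**Assumption 2 (Input moments).** For some $\kappa\ge N_{\rm va}$, we have $\sum_j\min\{\mu_j,\tau/M\}\le\kappa\tau$ and

$$\mathbb E\big[\operatorname{tr}(ZGZ^\top)\,Z^\top Z\big]\preceq\kappa\big(\tau+\operatorname{tr}(GW)\big)W\qquad\text{for all }0\preceq G\preceq I.\tag{1}$$

Condition (1) combines two standard fourth-moment conditions [18, 19]. If all inputs have norm at most one, then

$$\|B\|^2\le b^2:=\rho\max_{0\le s\le1}s\,\varphi(s)^2,\qquad \rho:=N_{\rm va}/N_{\rm tr}.\tag{2}$$

Indeed, $\|X^{\rm va}\|^2\le N_{\rm va}$, and the eigenvalues of $X^{\rm tr}X^{{\rm tr}\top}/N_{\rm tr}$ lie in $[0,1]$. In this case Assumption 2 holds for *every* task distribution, with $\kappa=(1+b^2)N/\tau$ when $\tau\le1$.

Assumption 1 holds for sub-Gaussian tasks with long tails and arbitrary eigenvectors (Corollary 2). It also covers kernels $\sum_j\psi_j\langle s,s'\rangle^j$ on the sphere with $\psi_j\ge0$. If all distinct sampled points satisfy $|\langle s,s'\rangle|^J\le1/(4MN)$, Gershgorin's theorem gives $\tau=\frac12\sum_{j\ge J}\psi_j$.

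**Definition 1 (Implicit objective).** A *tail projection* is an orthogonal projection $\Pi$ of finite codimension $k$ with $\|\Pi W\Pi\|\le\tau/M$. Its complexity is

$$v(\Pi)=\frac kM+\frac{M\|\Pi W\Pi\|_F^2}{\tau^2}.$$

Let $D$ be $Z\Pi Z^\top$ with its eigenvalues below $\tau$ raised to $\tau$. The *implicit target* is

$$\theta^\circ=\arg\min_\theta\ \mathbb E\big[(u-Z\theta)^\top D^{-1}(u-Z\theta)\big]+\frac{\|\theta\|^2}{M}.\tag{3}$$

The *spectral* tail projection keeps the eigenvectors of $W$ with $\mu_j\le\tau/M$. Its complexity is

$$v_\star=\sum_j\min\{1/M,\ M\mu_j^2/\tau^2\}.$$

**Assumption 3 (Label moments).** For some $\nu>0$, the residual $\xi=u-Z\theta^\circ$ satisfies $\mathbb E[\|\xi\|^2Z^\top Z]\preceq\nu^2W$, and $\mathbb E\|u\|^2\le\nu^2$.

This is the usual noise condition for misspecified least squares [18]. For bounded inputs and labels, $\nu$ is bounded whenever $\|\theta^\circ\|$ is.

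**Proposition 1 (Meaning of the implicit objective).** If a task's tail Gram matrix $T=X\Pi X^\top$ is $\succeq\tau I$, then

$$(u-Z\theta)^\top D^{-1}(u-Z\theta)=\min\{e^\top T^{-1}e:\ \Gamma(y-e-X\theta)=0\}.$$

*Proof.* Since $\Gamma\Gamma^\top=I+BB^\top\succeq I$, we have $D=\Gamma T\Gamma^\top$. Substitute $e=T^{1/2}e'$ and take the minimum-norm solution of $\Gamma T^{1/2}e'=u-Z\theta$. ∎

The meta loss is the squared size of the edit to the *validation* labels that makes the adapted model exact. The implicit loss may edit the *training* labels too, after seeing the validation labels. Even when $T=\tau I$ for every task, the weight $D^{-1}=\tau^{-1}(I+BB^\top)^{-1}$ discounts the tasks that adapt most.

### 3.2 Main results

**Theorem 1 (Limit and rate).** Under Assumptions 1 and 2 there is a constant $C$, bounded by a universal polynomial in $\kappa$, for which the following hold.

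(i) For any tail projection $\Pi$ for which Assumption 3 holds,

$$\mathbb E\min\Big\{1,\frac{\|\hat\theta-\theta^\circ\|_W^2}{\nu^2}\Big\}\le C\Big(v(\Pi)+\frac1M+\sqrt\delta\Big).$$

(ii) Suppose each validation label contains additive noise, independent of everything else, with mean zero, variance $\sigma^2>0$ and fourth moment at most $\kappa\sigma^4$. Then for every fixed vector $\vartheta$,

$$\mathbb E\min\Big\{1,\frac{\|W^{1/2}\hat\theta-\vartheta\|^2}{\sigma^2}\Big\}\ge\frac{v_\star}{C}-\frac1M-\delta .$$

Part (ii) shows that the rate $v_\star$ cannot be improved by any other choice of deterministic target.

**Corollary 1 (Characterization of benign overfitting).** Let $\Pi$ be spectral. Suppose the hypotheses of both parts hold with $M\to\infty$, $\delta\to0$, and $\kappa,\nu,1/\sigma$ bounded. Then overfitting is benign **if and only if**

$$v_\star\to0\qquad\text{and}\qquad\mathcal E(\theta^\circ)\to0 .$$

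The first condition is spectral, like those of [3, 5]. The second asks that two different objectives have nearly the same minimizer. We now measure how badly it can fail.

**Definition 2 (Regular sequences).** Fix $N_{\rm tr},N_{\rm va}\ge1$ and $h\ge1$. A sequence of task distributions with inputs in the unit ball is *$h$-regular* if:

1. Assumptions 1–3 hold with $\delta\to0$, $v(\Pi)\to0$, and $\kappa,\nu,\mathbb E\|\xi\|^4$ bounded. Here $\tau$ and $\Pi$ may depend on $M$.
2. The risks have minimizers $\theta^\star$ of bounded norm, and $\liminf\mathcal R^\star>0$.
3. $\mathbb P(X\Pi X^\top\preceq h'\tau I)\to1$ for every $h'>h$.

The number $h$ measures the heterogeneity of tail energy. The most favorable case is $h=1$.

**Theorem 2 (Price of interpolation).** With $b$ as in (2), put

$$\chi=h(1+b^2),\qquad\Phi(\chi)=\frac{(1+\chi)^2}{4\chi}.$$

(a) On every $h$-regular sequence, $\mathcal R(\hat\theta)/\mathcal R^\star\le\Phi(\chi)+o_{\mathbb P}(1)$.

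(b) The constant $\Phi(\chi)$ is optimal for MAML with any $\alpha$, where $b^2=\alpha^2\rho$, and for iMAML with $\gamma\ge1$, where $b^2=\rho/(1+\gamma)^2$. It remains optimal among well-specified linear tasks with independent sub-Gaussian coordinates.

(c) For every $\varphi$ that is not identically zero on $[0,1]$, there is a $1$-regular sequence of such tasks on which ERM overfits benignly, for its own risk, and the meta learner does not.

**Remark 1.** Heterogeneity and adaptation multiply in $\chi$. For $h=1$, the price is $1+b^4/(4+4b^2)$. For a fixed nonzero step size it tends to one only as $N_{\rm va}/N_{\rm tr}\to0$. With $\alpha=1$, one training sample and fifteen validation samples, it is $289/64\approx4.5$.

### 3.3 Examples and discussion

We address three questions.

- **Q1)** *How does the failure arise in a simple model?*
- **Q2)** *What happens when task parameters are independent of inputs?*
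- **Q3)** *Does resampling the split help?*

**Example 1 (Easy and hard tasks).** A task has type $i\in\{1,2\}$ with probability $\pi_i>0$. Given the type, its samples are i.i.d. with

$$x=\Big(\sqrt{q_i}\,z_0,\ \sqrt{\tau_i/d}\,z_1,\dots,\sqrt{\tau_i/d}\,z_d\Big),\qquad y=\beta_ix_0+\sigma z_{d+1},$$

where the $z_j$ are independent random signs. Assume $q_i>0$, $\tau_1\ge\tau_2>0$, $q_i+\tau_i\le1$ and $\sigma>0$. Put $f_i=q_i\varphi(q_i+\tau_i/N_{\rm tr})$ and assume $f_i\ne1$. Let $M\to\infty$ with $d/M\to\infty$.

**Proposition 2.** This sequence is $(\tau_1/\tau_2)$-regular. Each vector in Table 2 approaches $te_0$ in $\|\cdot\|_W$, in probability, where $t$ is the average of $\beta_1,\beta_2$ with the listed weights.

*Table 2. Weight of task type $i$, up to normalization.*

| | Population optimum | Interpolator |
|---|---|---|
| ERM | $\pi_iq_i$ | $\pi_iq_i/\tau_i$ |
| Meta learner | $\pi_iq_i(1-f_i)^2$ | $\dfrac{\pi_iq_i(1-f_i)^2}{\tau_i(1+\rho f_i^2)}$ |

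Take equal tails and MAML with $0<\alpha\le1$. Overfitting is then benign exactly when $q_1=q_2$ or $\beta_1=\beta_2$. These are exactly the cases in which the limiting MAML and ERM optima coincide. *In this family, MAML overfits benignly if and only if it has nothing to gain over ERM.*

The failure can also reverse the ranking of the methods. For $\alpha=1/3$ and equal tails, the ERM interpolator has limiting *meta* risk at most $169/144$ times the optimum. The ratio for the MAML interpolator can exceed $\rho/36$, which is unbounded in $N_{\rm va}$ (Appendix C.3).

**Independent task parameters.** Here the second condition of Corollary 1 holds automatically.

**Corollary 2.** Fix $N_{\rm tr},N_{\rm va}$, $\tau>0$, and one of ERM, MAML with $\alpha<1$, or iMAML. Given task $m$, let the inputs be i.i.d. copies of $V_m\Lambda_m^{1/2}z\in\mathbb R^d$. Here $V_m$ is any orthogonal matrix, $\Lambda_m$ is diagonal with trace at most one, and $z$ has independent standardized $\sigma_x$-sub-Gaussian coordinates. Suppose the entries of $\Lambda_m$ below $c\tau/(MN)$ sum to at least $2\tau$, for a small $c=c(\sigma_x)$.

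Let $y=\langle\theta_m,x\rangle+\epsilon$, where $\theta_m$ is independent of the inputs, $\mathbb E\|\theta_m\|^2\le1$, and the noise is i.i.d., independent of the rest, centered and nondegenerate with finite fourth moment. If $\lambda_j$ are the eigenvalues of $Q=\mathbb E[V_m\Lambda_mV_m^\top]$, then

$$\mathbb E\min\{1,\mathcal E(\hat\theta)\}+\frac1M\ \asymp\ \sum_j\min\Big\{\frac1M,\ M\lambda_j^2\Big\}+\frac1M .$$

The constants do not depend on $M$, $d$ or the law of $(V_m,\Lambda_m,\theta_m)$.

The right side does not involve the inner loop. In this setting all three methods are benign or none is, however the task eigenvectors are arranged.

**Resampling the split.** One might hope to restore the meta objective by reusing each task with different splits. This removes meta learning altogether.

**Proposition 3.** Suppose the $MN$ inputs are linearly independent, and the training loss is summed over all splits of each task with fixed sizes $N_{\rm tr},N_{\rm va}\ge1$. For iMAML, and for MAML with $|\alpha|<1$ and inputs in the unit ball, the minimizers are exactly the ERM interpolators.

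## 4 Proof Outline

In the proof of Theorem 1, $\lesssim$ hides factors polynomial in $\kappa$. For a set $\mathcal I$ of tasks, $P_{\mathcal I}$ is the projection onto the orthogonal complement of the rows of $Z_m$, $m\in\mathcal I$. Put $C_0=130\kappa^3$.

The first lemma replaces concentration of the sample covariance.

**Lemma 1 (The data nearly span the head).** Let $k\ge1$, $\ell\ge\tau$ and $\sum_{j>k}\mu_j\le\ell$. For any set $\mathcal I$ of $n\ge C_0k$ tasks there is an event $\mathcal B_{\mathcal I}$, determined by those tasks, on which $\operatorname{tr}(P_{\mathcal I}W)\le C_0\ell$, and

$$\mathbb P(\mathcal B_{\mathcal I}^c)\le\min\Big\{\frac12,\frac{C_0k}{n}\Big\},\qquad \mathbb E[P_{\mathcal I}\mid\mathcal B_{\mathcal I}]\preceq\Big(I+\frac{nW}{C_0\ell}\Big)^{-1}.$$

For the upper bound, we add the test task as task $0$ and work in the dual. Stack tasks $0,\dots,M$ into $\mathbf Z$ and $\mathbf u$, and put $K=\mathbf Z\mathbf Z^\top$. On the event $\mathcal G=\{K\succeq\tau I\}$, the dual solution is $\hat a=K^{-1}\mathbf u$. We compare it with the vector of independent blocks $a_m=D_m^{-1}\xi_m$.

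Partition $\{0,\dots,M\}$ into $\mathcal I_0\ni0$, $\mathcal I_1$ and $\mathcal I_2$, each of size at least $M/4$. Let $\mathcal B=\mathcal B_{\mathcal I_1}\cap\mathcal B_{\mathcal I_2}$, using Lemma 1 with $(k+1,\kappa\tau)$ in place of $(k,\ell)$. Write $P_{-m}=P_{\{0,\dots,M\}\setminus\{m\}}$ and

$$r_m=\|Z_m(P_{-m}-\Pi)\|_F\,\|a_m\|.$$

**Lemma 2 (Dual approximation).** If $M\ge4C_0(k+1)$, then

$$\mathbb E\big[\mathbf 1_{\mathcal B\cap\mathcal G}\big(\tau^2\|\hat a_0-a_0\|^2+\tau r_0^2\big)\big]\lesssim\nu^2v(\Pi).$$

The classical leave-one-out identity turns this into a bound on the test error. Exchangeability is used in a similar spirit for ridge regression in [20]. The lower bound rests on the last lemma.

**Lemma 3 (Noise amplification).** Let $\mathbf Z_{\rm tr}$ stack the $M$ training tasks, and let $V=\|W^{1/2}\mathbf Z_{\rm tr}^\dagger\|_F^2$. Then $v_\star\lesssim\mathbb E\min\{1,V\}+1/M+\delta$.

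Theorem 2(a) follows from a form of Kantorovich's inequality. Parts (b) and (c) follow from Example 1.

## 5 Conclusions and Limitations

A favorable spectrum makes an interpolating meta learner converge, but its limit minimizes a different objective. The difference is invisible when task parameters are independent of inputs. Otherwise it carries a cost, whose worst case is set by tail heterogeneity, the inner loop and the train-validation split.

The results concern the square loss and models linear in their parameters, including kernels. The constants grow polynomially with $\kappa\ge N_{\rm va}$, so the rates are tight in the few-shot regime. The characterization is conditional on Assumptions 1–3. For other inner loops, including iMAML with $\gamma<1$, we prove an upper bound and a strictly positive cost but not the exact constant.

# Supplementary Material

## A Notations and Basic Facts

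We write $\bar\Pi=I-\Pi$, $v=v(\Pi)$ and $R=(I+MW/\tau)^{-1}$. The symbols $\mathbb E_0,\mathbb P_0$ integrate over a fresh task only. The Paley–Zygmund inequality states that $\mathbb P(Y>\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$ for $Y\ge0$.

Since $\Gamma\Gamma^\top\succeq I$, Assumption 1 also holds for the Gram matrix of the rows of the $Z_m$.

Every tail projection satisfies

$$\sum_{j>k}\mu_j\le\operatorname{tr}(\Pi W)\le\kappa\tau,\qquad\operatorname{tr}(R\,\bar\Pi W\bar\Pi)\le\frac{2k\tau}{M}.\tag{4}$$

The first inequality is Ky Fan's. The second holds because the $j$-th eigenvalue of $\Pi W\Pi$ is at most $\min\{\mu_j,\tau/M\}$. For the third, $\|\bar\Pi x\|_W^2\le2\|x\|_W^2+2\|\Pi x\|_W^2$ gives $\bar\Pi W\bar\Pi\preceq(2\tau/M)R^{-1}$, and $\bar\Pi W\bar\Pi$ has rank at most $k$.

For one task, write $a=D^{-1}\xi$. Optimality in (3), Assumption 3, and comparison of (3) with $\theta=0$ give respectively

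$$\mathbb E[Z^\top a]=\frac{\theta^\circ}{M},\qquad\mathbb E[\|a\|^2Z^\top Z]\preceq\frac{\nu^2}{\tau^2}W,\qquad\tau\|\theta^\circ\|^2\le M\nu^2.\tag{5}$$

## B Proof of Theorem 1 and Corollary 1

### B.1 Proof of Lemma 1

*Step 1: a trace bound.* Put $n_0=\lceil64\kappa k\rceil$ and $t=32\kappa\ell$. Among $n_0+1$ independent tasks, call a task *far* if one of its rows has squared distance more than $t$ from the span of the other tasks' rows. Let $f$ be the number of far tasks. Let $U$ be the total squared norm of all rows outside the top $k$ eigendirections of $W$, so that $\mathbb EU\le(n_0+1)\ell$.

Suppose $f>k$. Choose one such row from each far task, and let $K_f$ be their Gram matrix. It is invertible, and the diagonal entries of its inverse are below $1/t$. By Weyl's inequality its $f-k$ smallest eigenvalues sum to at most $U$. Cauchy–Schwarz gives

$$(f-k)^2\le U\operatorname{tr}K_f^{-1}\le Uf/t .$$

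Hence $f\le2k+U/t$, which also holds when $f\le k$. By exchangeability, a given task is far with probability at most $2k/(n_0+1)+\ell/t\le1/(16\kappa)$.

Let $P$ be the projection for $n_0$ tasks. For a fresh task put $Y=\operatorname{tr}(Z_0PZ_0^\top)$, so that $\bar Y=\mathbb E_0Y=\operatorname{tr}(PW)$. By (1), $\mathbb E_0Y^2\le\kappa(\tau+\bar Y)\bar Y$. If $\bar Y>2\kappa t$, Paley–Zygmund gives $\mathbb P_0(Y>\kappa t)\ge1/(8\kappa)$. Since $N_{\rm va}\le\kappa$, the event $Y>\kappa t$ makes the fresh task far. Therefore

$$\mathbb P\big(\operatorname{tr}(PW)>64\kappa^2\ell\big)\le1/2 .$$

Let $\mathcal I'\subset\mathcal I$ consist of $J=\lfloor n/(2n_0)\rfloor\ge1$ disjoint groups of $n_0$ tasks. Define $\mathcal B_{\mathcal I}=\{\operatorname{tr}(P_{\mathcal I'}W)\le64\kappa^2\ell\}$. Projections decrease as tasks are added, so the trace bound holds on this event, and $\mathbb P(\mathcal B_{\mathcal I}^c)\le2^{-J}\le\min\{1/2,2n_0/n\}$.

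*Step 2: a recursion.* This step resembles the expected-residual recursion of [21]. Condition on the tasks in $\mathcal I'$, within $\mathcal B_{\mathcal I}$. Let $P_i$ be the projection after adding $i$ further tasks, and let $G_i$ be its conditional mean. Since $G_i\preceq P_{\mathcal I'}$, (1) gives

$$\mathbb E[Z^\top ZG_iZ^\top Z]\preceq\omega W,\qquad\omega=65\kappa^3\ell .$$

Let $Z$ be the next task. For fixed $x$ put $x'=x-\omega^{-1}Z^\top ZG_ix$. Then $\|P_{i+1}x\|=\|P_{i+1}x'\|\le\|P_ix'\|$. As $Z$ is independent of $P_i$, for every $w$ we obtain

$$\|x\|_{G_{i+1}}^2\le\|x\|_{G_i}^2-\omega^{-1}\|G_ix\|_W^2\le\|x-Ww\|_{G_i}^2+\omega\|w\|_W^2 .$$

The last step uses $2x^\top G_iWw\le\omega^{-1}\|G_ix\|_W^2+\omega\|w\|_W^2$. Iterating with the same $w$ gives

$$\|x\|_{G_i}^2\le\|x-iWw\|^2+i\omega\|w\|_W^2 .$$

The choice $w=(\omega I+iW)^{-1}x$ yields $G_i\preceq(I+iW/\omega)^{-1}$. At least $n/2$ tasks lie outside $\mathcal I'$, which finishes the proof. ∎

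### B.2 Proof of Lemma 2

By (4), Lemma 1 applies, and $\mathbb E[\mathbf 1_{\mathcal B_{\mathcal I_j}}P_{\mathcal I_j}]\lesssim R$ for $j=1,2$ in the semidefinite order.

*Step 1: $P_{-m}$ acts like $\Pi$.* Fix $m$, and choose $j\in\{1,2\}$ with $m\notin\mathcal I_j$. We have

$$P_{-m}-\Pi=P_{-m}\bar\Pi-(I-P_{-m})\Pi,$$

and the two terms have orthogonal ranges. If the Gram matrix of the tasks other than $m$ is $\succeq\tau I$, then $I-P_{-m}\preceq\tau^{-1}\sum_{l\ne m}Z_l^\top Z_l$. In that case

$$\|(P_{-m}-\Pi)W^{1/2}\|_F^2\le\operatorname{tr}(P_{\mathcal I_j}\bar\Pi W\bar\Pi)+\frac1\tau\sum_{l\ne m}\operatorname{tr}(Z_l\Pi W\Pi Z_l^\top).$$

Enlarge $\mathcal B\cap\mathcal G$ to the intersection of $\mathcal B_{\mathcal I_j}$ with this Gram event. The enlarged event does not involve task $m$. Integrate over task $m$ using (5), then over the other tasks using (4). This gives

$$\mathbb E[\mathbf 1_{\mathcal B\cap\mathcal G}\,\tau r_m^2]\lesssim\nu^2v.\tag{6}$$

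On $\mathcal G$, the Schur complement $Z_mP_{-m}Z_m^\top$ is $\succeq\tau I$. The least singular value of $\Pi Z_m^\top$ is thus at least $\sqrt\tau-\|Z_m(P_{-m}-\Pi)\|$. By the definition of $D_m$,

$$\|(D_m-Z_m\Pi Z_m^\top)a_m\|\le2\sqrt\tau\,r_m.\tag{7}$$

*Step 2: the residual of the dual guess.* Let $a$ now denote the stack of the $a_m$. Put $\zeta_l=Z_l^\top a_l-\theta^\circ/M$. By (5), these vectors are independent and centered, with second moments $\preceq\nu^2W/\tau^2$. For every $m$,

$$g:=\mathbf Z^\top a-\theta^\circ=Z_m^\top a_m+\sum_{l\ne m}\zeta_l .$$

Since $(\mathbf u-Ka)_m=D_ma_m-Z_mg$, we have on $\mathcal G$

$$\hat a-a=K^{-1}\eta-K^{-1}\mathbf Z\bar\Pi g,\qquad\eta_m=(D_m-Z_m\Pi Z_m^\top)a_m-Z_m\Pi\sum_{l\ne m}\zeta_l .$$

By independence, the last term of $\eta_m$ has mean square at most $M\nu^2\|\Pi W\Pi\|_F^2/\tau^2\le\nu^2v$. Together with (6) and (7), this gives

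$$\mathbb E[\mathbf 1_{\mathcal B\cap\mathcal G}\|K^{-1}\eta\|^2]\lesssim M\nu^2v/\tau^2.\tag{8}$$

*Step 3: the head.* Write $g=g_1+g_2$ with $g_2=\sum_{l\in\mathcal I_1}\zeta_l$. Then $g_j$ is independent of the tasks in $\mathcal I_j$. Each $g_j$ is a sum of independent terms, of which at most one is uncentered. Hence $\mathbb E[g_jg_j^\top]\preceq(M+1)\nu^2W/\tau^2$.

If $x$ lies in the row span of the tasks in $\mathcal I_j$, then $K^{-1}\mathbf Zx$ is supported on $\mathcal I_j$. Also $\|K^{-1}\mathbf Z\|^2\le1/\tau$ on $\mathcal G$. Therefore

$$\|(K^{-1}\mathbf Z\bar\Pi g_j)_{\mathcal I_0}\|^2=\|(K^{-1}\mathbf ZP_{\mathcal I_j}\bar\Pi g_j)_{\mathcal I_0}\|^2\le\frac1\tau\|P_{\mathcal I_j}\bar\Pi g_j\|^2 .$$

By independence and (4), the expectation of the right side over $\mathcal B_{\mathcal I_j}$ is $\lesssim k\nu^2/\tau^2$. Combining this with (8),

$$\sum_{m\in\mathcal I_0}\mathbb E[\mathbf 1_{\mathcal B\cap\mathcal G}\|\hat a_m-a_m\|^2]\lesssim M\nu^2v/\tau^2 .$$

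The event $\mathcal B\cap\mathcal G$ is invariant under permutations of $\mathcal I_0$, so the summands are equal. Dividing by $|\mathcal I_0|\ge M/4$ and adding (6) proves the lemma. ∎

### B.3 Proof of Theorem 1(i)

We may assume $M\ge4C_0(k+1)$, since otherwise the claim is trivial. Put $\Delta=\hat\theta-\theta^\circ$, $P=P_{-0}$ and $S=Z_0PZ_0^\top$.

On $\mathcal G$, the vector $\theta_+=\mathbf Z^\top\hat a$ interpolates all $M+1$ tasks, and $\hat\theta=(I-P)\theta_+$. Hence $u_0-Z_0\hat\theta=Z_0P\theta_+=S\hat a_0$. Subtracting $\xi_0=D_0a_0$ gives

$$-Z_0\Delta=S(\hat a_0-a_0)+(S-D_0)a_0.\tag{9}$$

Let $\mathcal N=\{\operatorname{tr}(Z_0(P+\Pi)Z_0^\top)\le C_1\tau\}$. On $\mathcal B$ we have $\operatorname{tr}((P+\Pi)W)\lesssim\tau$. Apply (1) with $G=(P+\Pi)/2$ and use Markov's inequality. For some $C_1\lesssim1$,

$$\mathbb E_0[\mathbf 1_{\mathcal N^c}Z_0^\top Z_0]\preceq W/4\quad\text{on }\mathcal B.\tag{10}$$

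On $\mathcal N$ we have $\|S\|\lesssim\tau$ and

$$\|S-Z_0\Pi Z_0^\top\|\le(\|Z_0P\|+\|Z_0\Pi\|)\,\|Z_0(P-\Pi)\|\lesssim\sqrt\tau\,\|Z_0(P-\Pi)\| .$$

So (7), (9) and Lemma 2 yield

$$\mathbb E[\mathbf 1_{\mathcal B\cap\mathcal G\cap\mathcal N}\|Z_0\Delta\|^2]\lesssim\nu^2v.\tag{11}$$

It remains to handle test tasks outside $\mathcal G$. Let $p=\mathbb P_0(\mathcal G^c)$, a function of the training tasks. Draw $M$ fresh tasks. If any one of them violates $\mathcal G$, the Gram bound fails for the $2M$ tasks together. Thus $\mathbb E[1-(1-p)^M]\le\delta$, which implies

$$\mathbb E\min\{1,Mp\}\le2\delta.\tag{12}$$

Apply (1) to the rank-one projection onto $\Delta$. It gives $\mathbb E_0\|Z_0\Delta\|^4\le\kappa(\tau\|\Delta\|^2+\|\Delta\|_W^2)\|\Delta\|_W^2$. By Cauchy–Schwarz,

$$\mathbb E_0[\mathbf 1_{\mathcal G^c}\|Z_0\Delta\|^2]\le\tfrac14\|\Delta\|_W^2+\kappa p\,(\tau\|\Delta\|^2+\|\Delta\|_W^2).$$

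On $\mathcal B\cap\{Mp\le1\}$ we have $\kappa p\le1/4$. Together with (10), this gives

$$\tfrac14\|\Delta\|_W^2\le\mathbb E_0[\mathbf 1_{\mathcal G\cap\mathcal N}\|Z_0\Delta\|^2]+\kappa p\,\tau\|\Delta\|^2 .$$

On this event $p<1$, so the training Gram matrix is $\succeq\tau I$. By (5), $\tau\|\Delta\|^2\le M\nu^2U$, where $U=2+2\sum_{m=1}^M\|u_m\|^2/(M\nu^2)$ has mean at most $4$. Using $\min\{1,x\}\le\sqrt x$, Cauchy–Schwarz and (12),

$$\mathbb E[\mathbf 1_{Mp\le1}\min\{1,MpU\}]\le\sqrt{8\delta}.$$

Finally, $\mathbb P(\mathcal B^c)\lesssim(k+1)/M$ and $\mathbb P(Mp>1)\le2\delta$. Adding these contributions to (11) proves (i). ∎

### B.4 Proof of Lemma 3

Here $P$ is the projection for the training tasks, $e_j$ are the eigenvectors of $W$ with $\mu_j>0$, and $k=\#\{j:\mu_j>\tau/M\}$. Assumption 2 gives $k/M\le v_\star\le\kappa$, so we may assume $M\ge C_0$.

For weights $f_j\in[0,1]$, put $F=\sum_jf_je_je_j^\top$ and $Y=\operatorname{tr}(F(I-P))$. Since $I-P=\mathbf Z_{\rm tr}^\dagger\mathbf Z_{\rm tr}$, Cauchy–Schwarz gives

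$$Y^2\le V\sum_jf_j^2\|\mathbf Z_{\rm tr}e_j\|^2/\mu_j .$$

The last sum has mean $M\operatorname{tr}F^2$. By Markov's inequality, for any $c>0$,

$$\mathbb P(Y\ge c\operatorname{tr}F^2)\ge c\quad\Longrightarrow\quad\mathbb P\Big(V\ge\frac{c^3\operatorname{tr}F^2}{2M}\Big)\ge\frac c2.\tag{13}$$

*The head.* Suppose $k\ge1$, and let $k'=\min\{k,\lfloor M/C_0\rfloor\}\gtrsim k$. Then

$$\sum_{j>k'}\mu_j\le k\mu_{k'}+\kappa\tau\le2\kappa M\mu_{k'} .$$

Lemma 1 with $\ell=2\kappa M\mu_{k'}$ gives $\mathbb E\|(I-P)e_j\|^2\gtrsim1$ for $j\le k'$. Take $f_j=\mathbf 1_{j\le k'}$. Then $0\le Y\le k'$ and $\mathbb EY\gtrsim k'$, so (13) applies with $c\gtrsim1$. It gives $\mathbb E\min\{1,V\}\gtrsim k/M$.

*The tail.* If $k+1>M/C_0$, then $v_\star\lesssim(k+1)/M$ and we are done. Otherwise take $f_j=(M\mu_j/\tau)\mathbf 1_{j>k}$, and put $t=v_\star-k/M=\operatorname{tr}F^2/M$. Lemma 1 with $(k+1,\kappa\tau)$ gives $\mathbb E\|(I-P)e_j\|^2\gtrsim f_j$. So $\mathbb EY\ge c_1Mt$ for some $c_1\gtrsim1$.

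If $t\le1/M$ or $t\le2\kappa\delta/c_1$, we are done. Otherwise, let $\mathcal G'$ be the event that the training Gram matrix is $\succeq\tau I$. Since $Y\le M\kappa$ always, $\mathbb E[Y\mathbf 1_{\mathcal G'}]\ge c_1Mt/2$. Also

$$Y\mathbf 1_{\mathcal G'}\le Y':=\frac1\tau\sum_{m=1}^M\operatorname{tr}(Z_mFZ_m^\top).$$

Because $\operatorname{tr}(FW)=\tau t$, we have $\mathbb EY'=Mt$. By (1), $\operatorname{Var}Y'\le\kappa(1+t)Mt\lesssim(Mt)^2$. Paley–Zygmund and (13) now give $\mathbb E\min\{1,V\}\gtrsim t$. ∎

### B.5 Proof of Theorem 1(ii) and Corollary 1

Condition on everything except the validation noise $\epsilon$. Then $W^{1/2}\hat\theta-\vartheta=w+A\epsilon$, with $w,A$ fixed and $\|A\|_F^2=V$. Its squared norm has mean $\|w\|^2+\sigma^2V$. Its second moment is $\lesssim(\|w\|^2+\sigma^2V)^2$, because $\mathbb E\|A\epsilon\|^4\le(\kappa+3)\sigma^4V^2$. By Paley–Zygmund it is at least $\sigma^2V/2$ with conditional probability $\gtrsim1$. Lemma 3 gives (ii).

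The map $W^{1/2}\theta\mapsto Z\theta$ is an isometry into $L^2$. Projecting $u$ onto the closure of its range shows that $\mathcal E(\theta)=\|W^{1/2}\theta-\vartheta\|^2$ for a fixed $\vartheta$. By (ii), benign overfitting forces $v_\star\to0$. If $v_\star\to0$, then (i) gives

$$\big|\sqrt{\mathcal E(\hat\theta)}-\sqrt{\mathcal E(\theta^\circ)}\big|\le\|\hat\theta-\theta^\circ\|_W\to0$$

in probability. This proves Corollary 1. ∎

## C Proof of Theorem 2 and Proposition 2

### C.1 Proof of Theorem 2(a)

Fix $h'>h$, and put $\chi'=h'(1+b^2)$ and $\mathcal O=\{X\Pi X^\top\preceq h'\tau I\}$. By (2), $\tau I\preceq D\preceq\chi'\tau I$ on $\mathcal O$.

For $\omega\in(0,1]$ and real $x,x'$, minimizing over $x'$ shows that

$$(\chi'+1)\,\omega x(x-x')+\Phi(\chi')x'^2-x^2\ge(\chi'\omega-1)(1-\omega)x^2 .$$

The right side is nonnegative if $\omega\ge1/\chi'$, and is always at least $-x^2$. Apply this to the coordinates of $\xi$ and $u-Z\theta^\star$ in an eigenbasis of $\tau D^{-1}$. Summing and taking expectations,

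$$\mathcal R(\theta^\circ)\le\Phi(\chi')\mathcal R^\star+(\chi'+1)\tau\,\mathbb E[\xi^\top D^{-1}Z](\theta^\star-\theta^\circ)+\mathbb E[\mathbf 1_{\mathcal O^c}\|\xi\|^2].$$

By (5),

$$\mathbb E[\xi^\top D^{-1}Z](\theta^\star-\theta^\circ)=\frac{\langle\theta^\circ,\theta^\star-\theta^\circ\rangle}{M}\le\frac{\|\theta^\star\|^2}{4M}.$$

Also $\tau\le1$, and $\mathbb E[\mathbf 1_{\mathcal O^c}\|\xi\|^2]\to0$ by the fourth-moment bound. Since $\sqrt{\mathcal R}$ is $1$-Lipschitz in $\|\cdot\|_W$, Theorem 1(i) gives $\mathcal R(\hat\theta)=\mathcal R(\theta^\circ)+o_{\mathbb P}(1)$. Let $h'\downarrow h$. ∎

### C.2 Proof of Proposition 2

For a $d\times n$ matrix of independent signs, all singular values lie within $C\sqrt n$ of $\sqrt d$ with probability at least $1-2e^{-n}$ [22, Theorem 4.6.1]. Hence Assumption 1 holds with $\tau\to\tau_2$ and $\delta\to0$. Inputs, labels and $\Gamma$ are bounded, so Assumption 2 holds with bounded $\kappa$.

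Let $\Pi$ project onto coordinates $1,\dots,d$. Permuting these coordinates or flipping their signs preserves the task law and leaves $\Gamma,D,u$ unchanged. So $W$ is diagonal with tail entries $O(1/d)$. For large $M$, $\Pi$ is therefore a tail projection, and $v(\Pi)=O(1/M+M/d)$. By the same symmetry and convexity, $\theta^\circ$ and a risk minimizer are multiples of $e_0$.

Consider a task of type $i$, and let $z^{\rm tr},z^{\rm va}$ collect its signs $z_0$. As $d\to\infty$, $X\Pi X^\top\to\tau_iI$ in probability. By continuity of $\varphi$, up to $o_{\mathbb P}(1)$ terms,

$$B=\frac{f_i}{N_{\rm tr}}z^{\rm va}z^{{\rm tr}\top},\qquad Ze_0=\sqrt{q_i}\,(1-f_i)z^{\rm va},\qquad D=\tau_i(I+BB^\top).$$

In the limit, $z^{\rm va}$ is an eigenvector of $D$ with eigenvalue $c_i=\tau_i(1+\rho f_i^2)$. Put $w_i=N_{\rm va}\pi_iq_i(1-f_i)^2>0$.

We have $u=\beta_iZe_0+\Gamma\epsilon$ with independent centered noise. By bounded convergence, the coefficients of the quadratic $t\mapsto\mathcal R(te_0)$ converge to those of

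$$\sum_iw_i(t-\beta_i)^2+\sigma^2\sum_i\pi_i(N_{\rm va}+\rho f_i^2).\tag{14}$$

Likewise, (3) converges to $\sum_i(w_i/c_i)(t-\beta_i)^2$ plus a constant. Thus $\theta^\star$, $\theta^\circ$ and $\xi$ are bounded, and the sequence is $(\tau_1/\tau_2)$-regular.

Theorem 1(i) now gives the second row of Table 2. The same argument with $\Gamma=I$ gives the first row, in the norm induced by $\mathbb E[X^\top X]$. This suffices because $W\preceq(1+b^2)\mathbb E[X^\top X]$. ∎

### C.3 Proof of Theorem 2(b), (c) and the comparison with ERM

Take $\beta_1=1$ and $\beta_2=0$. Evaluate the first sum in (14) at the average with weights $(w_1,\lambda w_2)$, and divide by its minimum. The result is

$$1+\frac{(\lambda-1)^2w_1w_2}{(w_1+\lambda w_2)^2}\le\Phi(\lambda),\tag{15}$$

with equality when $w_1=\lambda w_2$. The noise term in (14) can only lower the ratio, and its effect vanishes as $\sigma\to0$. The meta interpolator has $\lambda=c_1/c_2$.

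(b) Choose $\tau_1=h\tau_2=1-q_1$. Let $q_1\uparrow1$ and $q_2\downarrow0$, avoiding $f_i=1$. Then $c_1/c_2\to h(1+\rho\varphi(1)^2)$. For the stated methods $s\varphi(s)^2$ is maximal at $s=1$, so this limit is $\chi$. Choose the $\pi_i$ to give equality in (15), and then take $\sigma$ small.

(c) Pick $s\in(0,1)$ with $\varphi(s)\ne0$. Take $\tau_1=\tau_2$ small and $q_1=s-\tau_1/N_{\rm tr}$, such that $f_1=q_1\varphi(s)\notin\{0,1\}$. Take $q_2$ so small that $|f_2|<\min\{|f_1|,1\}$. Then $c_1\ne c_2$, and the limiting excess risk of the meta learner is positive. The two ERM weights in Table 2 are proportional, so ERM is benign.

Finally, let $\alpha=1/3$ and $\tau_1=\tau_2$. The ERM interpolator has $\lambda=(1-f_1)^2/(1-f_2)^2\in[4/9,9/4]$. Its ratio is therefore at most $\Phi(9/4)=169/144$. By the construction in (b), the MAML ratio can approach $\Phi(1+\rho/9)>\rho/36$. ∎

## D Proof of Proposition 3 and Corollary 2

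### D.1 Proof of Proposition 3

Take $N_{\rm tr}+1$ samples of a task, with inputs $X'$, Gram matrix $K'$ and residual vector $r=y'-X'\theta$. Validate on each sample after adapting on the others. The resulting residuals form a vector $Lr$.

For MAML, $L=I-\frac{\alpha}{N_{\rm tr}}(K'-\operatorname{diag}K')$, which is strictly diagonally dominant. For iMAML, block inversion gives $L=(\operatorname{diag}H)^{-1}H$ with $H=(K'+N_{\rm tr}\gamma I)^{-1}$. Hence

$$\|Lr\|\ge\frac{N_{\rm tr}\gamma}{N_{\rm tr}\gamma+\|X'\|_F^2}\,\|r\|.\tag{16}$$

In both cases $L$ is invertible.

ERM interpolators exist and have zero loss on every split. Every minimizer therefore has zero loss, so $Lr=0$ on each such subset. It follows that all its residuals vanish. ∎

### D.2 Proof of Corollary 2

Constants here may depend on the fixed quantities of the corollary.

*Assumption 1.* Put $n=2MN$, and condition on the task covariances. In each task, select eigenvalues below $2c\tau/n$ whose sum lies in $[2\tau,3\tau]$. Write each input as $x_i=x_i'+t_i$, where $t_i$ is the selected part and has covariance $\Sigma_i$. Condition on all $x_i'$, and let $P$ project onto their orthogonal complement.

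The input Gram matrix dominates the Gram matrix $H$ of the vectors $Pt_i$. The mean of $H$ is diagonal, with entries in $[(2-2c)\tau,3\tau]$. For a unit vector $w$, we have $w^\top Hw=\|A_wz\|^2$, where $z$ collects the selected independent coordinates and $A_wA_w^\top=\sum_iw_i^2P\Sigma_iP$. This matrix has trace at most $3\tau$ and norm at most $2c\tau/n$.

The Hanson–Wright inequality [22, Theorem 6.2.1] states that, for some $c'=c'(\sigma_x)>0$,

$$\mathbb P(|z^\top Az-\operatorname{tr}A|>t)\le2\exp\big(-c'\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big).$$

It gives $\mathbb P(|w^\top(H-\mathbb EH)w|>\tau/4)\le2e^{-c''n/c}$. Take a union bound over a $1/4$-net of size at most $9^n$. For small $c\le1/4$, we obtain $\|H-\mathbb EH\|\le\tau/2$ with probability at least $1-2e^{-n}$. So Assumption 1 holds with $\delta=2e^{-n}$.

*Comparison of $W$ and $Q$.* Write $Q_m=V_m\Lambda_mV_m^\top$. Conditional Cauchy–Schwarz and sub-Gaussian moment bounds give, for each fixed $j$,

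$$\mathbb E\big[(1+\|X\|_F^2)^j\,\|Xw\|^2\big]\lesssim w^\top Qw.\tag{17}$$

Since $\|\Gamma\|\lesssim1+\|X\|_F^2$, it follows that $W\lesssim Q$. The reverse bound is immediate for ERM. For MAML, Jensen's inequality over $X^{\rm tr}$ gives

$$W\succeq N_{\rm va}\,\mathbb E[(I-\alpha Q_m)Q_m(I-\alpha Q_m)]\succeq N_{\rm va}\min\{1,1-\alpha\}^2Q .$$

For iMAML, exchangeability gives $w^\top Ww=\frac{N_{\rm va}}{N_{\rm tr}+1}\mathbb E\|LX'w\|^2$. By (16) and Cauchy–Schwarz,

$$(\mathbb E\|X'w\|^2)^2\lesssim\mathbb E\|LX'w\|^2\cdot\mathbb E\big[(1+\|X'\|_F^2)^2\|X'w\|^2\big].$$

With (17), this shows $W\gtrsim Q$. Thus $W\asymp Q$ in all cases. Now (17) and $\operatorname{tr}W\lesssim1$ imply Assumption 2, and $v_\star\asymp\sum_j\min\{1/M,M\lambda_j^2\}$.

*The target.* Let $\Pi$ be spectral and $\bar\theta=\mathbb E\theta_m$. By independence, $\bar\theta$ minimizes $\mathcal R$, and $\theta^\circ$ minimizes $\|\theta-\bar\theta\|_{W_1}^2+\|\theta\|^2/M$, where $W_1=\mathbb E[Z^\top D^{-1}Z]$. Comparing with $\theta=\bar\theta$ gives $\|\theta^\circ\|\le1$ and $\|\theta^\circ-\bar\theta\|_{W_1}^2\le1/M$.

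Since $\|D\|\le\tau+\|Z\|_F^2$, Cauchy–Schwarz and (17) give

$$\|w\|_W^4\le\|w\|_{W_1}^2\,\mathbb E\big[\|D\|\,\|Zw\|^2\big]\lesssim\|w\|_{W_1}^2\|w\|_W^2 .$$

Hence $\mathcal E(\theta^\circ)\lesssim1/M$. Finally, $\xi=Z(\theta_m-\theta^\circ)+\Gamma\epsilon$, so independence and (17) verify Assumption 3 with bounded $\nu$. The two parts of Theorem 1 give the two directions of the claim. ∎
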